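\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Stochastic Rounding at Small Learning Rates: A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic rounding lets a neural network be trained without a high-precision copy of its weights. The main theorem of Li et al.\ (2017) identifies a cost: as the learning rate vanishes, the stationary distribution of the iterates tends to a limit that gives positive mass to every state, so it does not concentrate on minimizers. Their proof expands the whole transition matrix and then uses Perron--Frobenius theory and eigenvector perturbation. We prove the theorem with a union bound, Fatou's lemma, and one summation. The proof covers every finite grid and does not need the original tail assumption. The theorem was also claimed for infinite grids, where we show that both its existence and its convergence assertions are false. The same short proof gives the corrected statement for those grids.
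\end{abstract}

\section{Introduction}

Storing weights in a few bits saves memory and energy, but it makes training harder, because most gradient updates are smaller than the gap between representable numbers. BinaryConnect \cite{bc} collects these updates in a high-precision buffer. Stochastic rounding (SR) \cite{gupta} needs no buffer, and turns each small update into a small chance of a full step.

Li, De, Xu, Studer, Samet and Goldstein \cite{li} studied why the two methods behave differently on non-convex problems. Their main result \cite[Theorem~5]{li} says that the stationary distribution of SR converges, as the learning rate tends to zero, to a distribution of full support. A smaller learning rate therefore slows SR down without making it greedy.

\paragraph{Contributions}
We give a short, self-contained proof of this theorem. It uses only an upper bound on the probability of leaving a state and a lower bound on the probability of stepping to a neighbor. On finite grids, which include binary weights and all fixed-point formats, we obtain the full conclusion under weaker assumptions. A footnote in \cite{li} extends the claim to infinite state spaces, and we refute that extension with two one-dimensional examples. Our proof shows what does hold there: full support, non-concentration, and convergence whenever no mass escapes to infinity.

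\section{Background and Related Work}

The proof in \cite{li} uses a tail bound to expand the transition probabilities between neighbors with error $O(\alpha^2)$, where $\alpha$ is the learning rate. It separately bounds long jumps and jumps in several coordinates. It then rescales the matrix and applies the Perron--Frobenius theorem and the continuity of simple eigenvectors \cite{lax}, both finite-dimensional results. Positivity is a further argument. Later work on SR includes error bounds \cite{desa,xia} and hitting times \cite{kim}, but we know of no later proof of this theorem.

A standard argument can replace the perturbation step. One shows that all transition rates converge, extracts a convergent subsequence of stationary distributions, and identifies its limit by a uniqueness theorem; see \cite[Lemma~6]{borst} and \cite{infanger}. Our proof needs neither the convergence of all rates nor a uniqueness theorem, and one lemma gives both positivity and the limit.

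The ideas closest to ours are classical. Lemma~\ref{lem:sign} is a form of the fact that the subinvariant measures of an irreducible recurrent chain are multiples of its invariant measure \cite{seneta}, proved here by counting flow across a cut \cite{kelly}. Combining that fact with Fatou's lemma is familiar from the truncation of infinite stochastic matrices \cite{seneta,wolf}, as is the possible loss of mass in the limit. What we add is the observation that SR supplies the required inequality almost by definition, together with counterexamples inside the SR model.

\section{Training with Stochastic Rounding}
\label{sec:setup}

The weights lie on a grid $X=I_1\times\dots\times I_d$, where each $I_k$ is a finite or infinite run of consecutive points with spacing $\Delta$. Binary weights correspond to $I_k=\{-1,1\}$. We write $x\sim y$ when $x,y\in X$ are neighbors, that is, $y=x\pm\Delta e_k$ for some $k$.

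\paragraph{Stochastic Rounding (SR)}
At state $x$, the method draws a stochastic gradient $g=\nabla\tilde f(x)$ and moves to $Q_s(x-\alpha g)$. The quantizer $Q_s$ clips coordinate $k$ to the range of $I_k$, and then rounds it to one of the two enclosing grid points so as to preserve its mean. The roundings are independent given $g$; the entries of $g$ may be dependent. Let $T_\alpha(x,y)$ be the probability of moving from $x$ to $y$.

\paragraph{The limiting chain}
For a neighbor $y=x\pm\Delta e_k$ of $x$, define
\[
v(x,y)=\frac{\max\{\mp g_k,0\}}{\Delta},\qquad
U(x,y)=\E\,v(x,y),\qquad
u(x)=\sum_{z\sim x}U(x,z),
\]
and set $U(x,y)=0$ for all other pairs. This is the matrix $\tilde U$ of \cite{li}.\footnote{We read $p_{x,k}$ in \cite{li} as the density of $-g_k$, and restore a missing absolute value in the integral over the negative half-line, which as printed gives a negative transition probability. Our transition matrices have rows summing to one.} The limiting chain is $\tilde T=I+\alpha_0(U-\operatorname{diag}u)$, where $\alpha_0=1/\sup_x u(x)$. A probability distribution $\tilde\pi$ is stationary for $\tilde T$ exactly when
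\begin{equation}\label{eq:balance}
u(y)\tilde\pi(y)=\sum_{x\sim y}\tilde\pi(x)U(x,y)\qquad\text{for all }y\in X.
\end{equation}

\paragraph{Assumptions}
We assume throughout that
\begin{equation}\label{eq:assume}
U(x,y)>0\text{ whenever }x\sim y,\qquad\text{and}\qquad\sup_x u(x)<\infty.
\end{equation}
Both conditions hold in \cite[Theorem~5]{li}. The first follows from its requirement that each gradient entry have mass on both sides of zero. The second says that $\alpha_0>0$, so that its limiting chain is defined. That theorem also assumes a tail bound $C_1/\nu^2$ on the gradient entries, which we do not use.

\section{Convergence Analysis}

In equilibrium, the flow out of a state equals the flow into it. If we overestimate the outflow and count only the inflow from neighbors, this equation becomes an inequality. We will see that the inequality is enough, so two one-sided estimates are all we need to know about SR. The proofs are in the appendices.

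\begin{lemma}\label{lem:rates}
For every state $x$ and every neighbor $y$ of $x$,
\[
1-T_\alpha(x,x)\le\alpha\,u(x)\quad\text{for all }\alpha>0,
\qquad\text{and}\qquad
\liminf_{\alpha\to0}\frac{T_\alpha(x,y)}{\alpha}\ge U(x,y).
\]
\end{lemma}

The next lemma lets us compare a solution of the inequality with $\tilde\pi$.

\begin{lemma}\label{lem:sign}
Let $\delta:X\to\mathbb{R}$ be absolutely summable, and suppose that
\[
u(y)\delta(y)\le\sum_{x\sim y}\delta(x)U(x,y)\qquad\text{for all }y\in X.
\]
If $\delta$ is positive at one state, then it is positive at every state.
\end{lemma}

We can now state the main result. Limits of distributions are pointwise, which is equivalent to convergence in total variation when the limit is a probability distribution.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:assume}, and let $\tilde\pi$ be a stationary distribution of $\tilde T$. Let $\pi_\alpha$ be any stationary distribution of $T_\alpha$; in (ii) and (iv), assume that one exists for all small $\alpha$.
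\begin{enumerate}
\item[(i)] $\tilde\pi(x)>0$ for every state $x$.
\item[(ii)] $\limsup_{\alpha\to0}\pi_\alpha(x)\le\tilde\pi(x)$ for every state $x$.
\item[(iii)] If $X$ is finite, then $\pi_\alpha$ exists for every $\alpha>0$, and $\lim_{\alpha\to0}\pi_\alpha=\tilde\pi$.
\item[(iv)] On any grid, $\lim_{\alpha\to0}\pi_\alpha=\tilde\pi$ if and only if no mass escapes to infinity, meaning that
\[
\sup_{K\text{ finite}}\ \liminf_{\alpha\to0}\pi_\alpha(K)=1.
\]
\end{enumerate}
\end{theorem}

Parts (i) and (iii) are \cite[Theorem~5]{li} on finite grids. Parts (i) and (ii) show that its lesson for training holds on every grid. For any finite set $M\subsetneq X$, such as a set of local minimizers,
\[
\limsup_{\alpha\to0}\pi_\alpha(M)\le\tilde\pi(M)<1.
\]

The slow mixing described in \cite[Theorem~6]{li} also follows. By Lemma~\ref{lem:rates}, a chain started at $y\notin A$ lies in $A$ at time $t$ with probability at most $t\alpha u(y)$. The $\epsilon$-mixing time is therefore at least $(\pi_\alpha(A)-\epsilon)/(\alpha u(y))$. This tends to infinity when $\pi_\alpha\to\tilde\pi$ and $\tilde\pi(A)>\epsilon$.

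\section{What About Infinite Grids?}

On an infinite grid, a rare large gradient can carry SR to a distant region where gradients are tiny and the return is very slow. The limiting chain moves only between neighbors, so it does not account for these excursions. They can break part (iii) in two ways.

\begin{theorem}\label{thm:counter}
Let $X=\mathbb{Z}$ and $\Delta=1$. Each of the following occurs for some family of gradient densities that satisfies all assumptions of \cite[Theorem~5]{li}, including the tail bound on both sides.
\begin{enumerate}
\item[(a)] For every $\alpha\in(0,1)$, the chain $T_\alpha$ has no stationary distribution.
\item[(b)] For every $\alpha\in(0,1)$, the chain $T_\alpha$ has a unique stationary distribution $\pi_\alpha$, but $\lim_{\alpha\to0}\pi_\alpha(0)=0<\tilde\pi(0)$.
\end{enumerate}
\end{theorem}

Thus neither the existence assumption nor the condition on escaping mass in Theorem~\ref{thm:main}(iv) follows from the original hypotheses. These examples play no role in the proof of Theorem~\ref{thm:main}.

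\section{Conclusion}

The failure of SR to concentrate on minimizers follows from one inequality between outflow and inflow. On a finite grid, this inequality determines the limiting distribution, with no expansion of the transition matrix and no spectral theory. On an infinite grid it still prevents concentration, while existence and convergence require additional hypotheses.

\begin{thebibliography}{99}
\small
\bibitem{li} H.~Li, S.~De, Z.~Xu, C.~Studer, H.~Samet, T.~Goldstein. Training quantized nets: A deeper understanding. NIPS, 2017. arXiv:1706.02379.
\bibitem{bc} M.~Courbariaux, Y.~Bengio, J.-P.~David. BinaryConnect: Training deep neural networks with binary weights during propagations. NIPS, 2015.
\bibitem{gupta} S.~Gupta, A.~Agrawal, K.~Gopalakrishnan, P.~Narayanan. Deep learning with limited numerical precision. ICML, 2015.
\bibitem{lax} P.~Lax. \emph{Linear Algebra and Its Applications}. Wiley, 2007.
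\bibitem{desa} Z.~Li, C.~De~Sa. Dimension-free bounds for low-precision training. NeurIPS, 2019.
\bibitem{xia} L.~Xia, S.~Massei, M.~E.~Hochstenbach, B.~Koren. On the influence of stochastic roundoff errors and their bias on the convergence of the gradient descent method with low-precision floating-point computation. arXiv:2202.12276.
\bibitem{kim} N.~Kim, S.~Park. On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives. arXiv:2612.06845.
\bibitem{borst} S.~Borst, M.~Jonckheere, L.~Leskel\"a. Stability of parallel queueing systems with coupled service rates. arXiv:1001.1560.
\bibitem{infanger} A.~Infanger, P.~W.~Glynn, Y.~Liu. On convergence of general truncation-augmentation schemes for approximating stationary distributions of Markov chains. arXiv:2203.15167.
\bibitem{seneta} E.~Seneta. \emph{Non-negative Matrices and Markov Chains}, 2nd ed. Springer, 1981.
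\bibitem{kelly} F.~P.~Kelly. \emph{Reversibility and Stochastic Networks}. Wiley, 1979.
\bibitem{wolf} D.~Wolf. Approximation of the invariant probability measure of an infinite stochastic matrix. \emph{Advances in Applied Probability} 12, 1980.
\end{thebibliography}

\appendix
\begin{center}\Large Appendices\end{center}

Appendices A--C contain the whole proof of the main theorem. Appendix D constructs the counterexamples.

\section{Proof of Lemma \ref{lem:rates}}

\begin{proof}
Condition on $g$. For each neighbor $z$ of $x$, the coordinate in which $z$ differs from $x$ moves in the direction of $z$ with probability $\min\{1,\alpha v(x,z)\}$. The chain leaves $x$ only if one of these events occurs. A union bound, averaged over $g$, gives the first claim.

For fixed $g$ and small enough $\alpha$, no coordinate can move more than one step. At most one of the two values $v(x,z)$ belonging to a coordinate is nonzero, so the chain lands on $y$ with conditional probability
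\[
\alpha v(x,y)\prod_{z\sim x,\ z\ne y}\bigl(1-\alpha v(x,z)\bigr).
\]
Divided by $\alpha$, this tends to $v(x,y)$. Fatou's lemma gives the second claim.
\end{proof}

\section{Proof of Lemma \ref{lem:sign}}

\begin{proof}
Let $A=\{x:\delta(x)>0\}$. Sum the hypothesis over $y\in A$, and drop the nonpositive terms with $x\notin A$:
\[
\sum_{x\in A}\delta(x)u(x)\le\sum_{x\in A}\delta(x)\sum_{y\in A}U(x,y).
\]
Both sides are finite because $u$ is bounded. Subtracting gives $\sum_{x\in A,\,y\notin A}\delta(x)U(x,y)\le0$. By \eqref{eq:assume}, no state in $A$ has a neighbor outside $A$. The grid is connected, so $A=\emptyset$ or $A=X$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\begin{proof}
(i) By \eqref{eq:balance}, Lemma~\ref{lem:sign} applies to $\delta=\tilde\pi$.

(ii) Suppose that $\lim_n\pi_{\alpha_n}(o)>\tilde\pi(o)$ for some state $o$ and some sequence $\alpha_n\to0$. Set $\mu(x)=\liminf_n\pi_{\alpha_n}(x)$, so that $\sum_x\mu(x)\le1$. The first bound of Lemma~\ref{lem:rates} and stationarity give
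\[
\alpha\,u(y)\pi_\alpha(y)\ \ge\ \bigl(1-T_\alpha(y,y)\bigr)\pi_\alpha(y)\ \ge\ \sum_{x\sim y}\pi_\alpha(x)T_\alpha(x,y).
\]
Divide by $\alpha$ and take lower limits along $\alpha_n$. The second bound of Lemma~\ref{lem:rates} yields
\[
u(y)\mu(y)\ge\sum_{x\sim y}\mu(x)U(x,y).
\]
Subtracting this from \eqref{eq:balance} shows that Lemma~\ref{lem:sign} applies to $\delta=\tilde\pi-\mu$. Since $\delta(o)<0$, we get $\delta\le0$ everywhere. Hence $\sum_x\mu(x)>\sum_x\tilde\pi(x)=1$, a contradiction.

(iii) Every finite chain has a stationary distribution: take a limit point of $\frac1n\sum_{t<n}\lambda T_\alpha^t$ for any initial distribution $\lambda$. For a finite set $K\ni x$, apply (ii) to the other states of $K$ to get
\begin{equation}\label{eq:lower}
\liminf_{\alpha\to0}\pi_\alpha(x)\ \ge\ \liminf_{\alpha\to0}\pi_\alpha(K)-\bigl(1-\tilde\pi(x)\bigr).
\end{equation}
With $K=X$ the right side is $\tilde\pi(x)$, and together with (ii) this proves convergence.

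(iv) Inequality \eqref{eq:lower} holds on any grid. If no mass escapes, taking the supremum over $K$ again proves convergence. Conversely, if $\pi_\alpha\to\tilde\pi$, the supremum in (iv) equals $\sup_K\tilde\pi(K)=1$.
\end{proof}

\section{Proof of Theorem \ref{thm:counter}}

\begin{proof}
Both examples use numbers $c_1,c_2,\ldots\in(0,\frac12]$ and a positive random variable $Z$ with a density, such that $\Prob(Z<1)>0$ and $\Prob(Z>\nu)\le2/\nu^2$ for all $\nu>0$. The gradient is distributed as follows.
\begin{itemize}
\item At $0$, it equals $Z$ times an independent fair sign.
\item At $j\ge1$, it is uniform on $[0,2c_j]$ or on $[-c_{j+1},0]$, each with probability $\frac12$.
\item At $-j$, it is distributed as the negative of the gradient at $j$.
\end{itemize}
These are the gradients of a smooth random loss. Indeed, if $G_x$ has the law prescribed at $x$, take $\tilde f(w)=\sum_{x\in\mathbb{Z}}G_x\,\phi(w-x)$, where $\phi$ is smooth, is supported in $(-\frac12,\frac12)$, and has $\phi'(0)=1$.

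\paragraph{The assumptions hold}
The tail bound holds on both sides with $C_1=2$, and every density has mass in both $[-1,0]$ and $[0,1]$. The rates are symmetric about the origin, with
\[
U(0,1)=\frac{\E Z}{2},\qquad U(j,j-1)=\frac{c_j}{2},\qquad U(j,j+1)=\frac{c_{j+1}}{4}\qquad(j\ge1).
\]
They are bounded, so $\alpha_0>0$. The detailed balance equations have the summable solution $\tilde\pi(\pm j)=2^{1-j}\tilde\pi(0)\,\E Z/c_1$. Thus $\tilde T$ has a stationary distribution with $\tilde\pi(0)>0$.

\paragraph{The stationary equations of SR}
Fix $\alpha\in(0,1)$. Away from the origin we have $|\alpha g|\le1$, so SR moves only to neighbors, with probabilities exactly $\alpha U(x,y)$. For $j\ge1$, let $s_j=\sum_{i\ge j}T_\alpha(0,i)$. Rounding moves a number by less than one and preserves its mean, so
\begin{equation}\label{eq:s}
\tfrac12\Prob(\alpha Z\ge j)\le s_j\le\tfrac12\Prob(Z>j-1),\qquad\sum_{j\ge1}s_j=\tfrac12\alpha\,\E Z.
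\end{equation}
A probability distribution $\pi$ is stationary exactly when the flows across each cut between consecutive integers balance. For the cut between $j-1$ and $j\ge1$, this reads
\[
\frac{\alpha c_j}{2}\,\pi(j)=\mathbf{1}_{\{j\ge2\}}\frac{\alpha c_j}{4}\,\pi(j-1)+s_j\,\pi(0),
\]
and the negative side is symmetric. The solution is
\[
\pi(\pm j)=\pi(0)\sum_{i=1}^{j}2^{1+i-j}\frac{s_i}{\alpha c_i}.
\]
Let $S(\alpha)=\sum_{i\ge1}s_i/(\alpha c_i)$. Summing over $j$ shows that a stationary distribution exists if and only if $S(\alpha)<\infty$. In that case it is unique, and
\[
\pi_\alpha(0)=\frac{1}{1+8S(\alpha)}.
\]

\paragraph{Example (a)}
Let $Z$ be exponential with mean one, and let $c_j=e^{-j^2}$. By \eqref{eq:s}, $s_j/c_j\ge\frac12e^{j^2-j/\alpha}$, so $S(\alpha)=\infty$ for every $\alpha\in(0,1)$.

\paragraph{Example (b)}
Put $b_n=2^{n^2}$ for $n\ge1$. Let $Z$ be uniform on $[b_n-1,b_n]$ with probability $b_n^{-2}$ for each $n$, and uniform on $[0,1]$ with the remaining probability. For $\nu\ge1$ we have $\Prob(Z>\nu)\le\sum_{b_n>\nu}b_n^{-2}\le2/\nu^2$, and the bound is trivial for $\nu<1$. Likewise, $\Prob(Z>b_n)\le2b_{n+1}^{-2}$. Set $c_j=n^2b_{n+1}^{-2}$ if $j=b_n+1$, and $c_j=\frac12$ for all other $j$.

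By \eqref{eq:s}, $s_j/c_j\le n^{-2}$ at $j=b_n+1$, and the remaining ratios $s_j/c_j$ sum to at most $\alpha\,\E Z$. Hence $S(\alpha)<\infty$. Now take $n=\lceil\log_2(1/\alpha)\rceil$. Then
\[
\alpha(b_{n+1}-1)\ge2^{-n-1}b_{n+1}=2^nb_n\ge b_n+1,
\]
so \eqref{eq:s} gives $s_{b_n+1}\ge\frac12b_{n+1}^{-2}$. Therefore $S(\alpha)\ge1/(2\alpha n^2)$, which tends to infinity as $\alpha\to0$, and $\pi_\alpha(0)\to0$.
\end{proof}

\end{document}
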